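# The price of sample splitting under convex null hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

Many modern tests learn a score on one part of the data and check, on another part, that its average is too large for the null hypothesis. Such tests are rate-optimal in several classical problems, and for convex nulls they attain the best error exponents. We determine their worst-case finite-sample cost for arbitrary convex nulls and arbitrary alternatives on a finite space. Suppose that some test has both errors at most $\delta$ with $n\gtrsim\log(1/\delta)$ observations, and that the null or the alternative has information radius at most $R$. We show that
$$\Theta\!\left(n+\frac{n^2R}{\log(1/\delta)}\right)$$
training observations are sufficient, and in the worst case necessary, to learn a score that separates the truth from the entire null. A test set of size $O(n)$ then validates the score. The same law holds for testing by betting. Without a bound on $R$ the cost is unbounded: a constant number of observations can reject a convex null against which no fixed amount of training produces a useful score. We also bound how much easier it can be to certify that a good decision exists than to find one.

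## 1 Introduction

A common way to use machine learning in a hypothesis test is to learn a *witness*, that is, a function whose mean under the data distribution exceeds its mean under every null distribution. This approach underlies (i) classifier two-sample tests [10, 15], (ii) regression-based significance tests [21], and (iii) testing by betting [12, 23]. Fresh data calibrate the test however the witness was trained, and the witness shows in what direction the null fails.

These tests must solve a search problem in order to answer a yes-or-no question, so they may need more data than unrestricted tests. Existing results are mostly reassuring. They establish optimal or nearly optimal rates for particular nulls and alternatives [10, 14, 21], or optimal asymptotic behavior for convex nulls [5, 19]. They leave a general question open: *if a convex null can be rejected with $n$ observations, how many are needed to learn a witness against it?* Convexity is the natural level of generality, since a witness against a null is also a witness against its convex hull.

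We answer this question up to universal constants. Our contributions are the following.

- We convert any $n$-sample test with errors $\delta$ into a witness learner that uses $O(n+n^2R/\log(1/\delta))$ observations, where $R$ is the smaller information radius of the two hypotheses. The witness can be validated with $O(n)$ further observations (Theorem 3.3).
- We prove a matching lower bound, jointly in $n$, $R$ and $\delta$. It covers split tests with an unlimited test set, as well as all betting tests (Theorem 4.1 and Corollary 4.2).
- We deduce that a test certifying that the optimal value of a decision problem exceeds $v$ yields a learner that achieves value above $v$, at the same sharp cost (Corollary 3.4).

## 2 Preliminaries

**Testing a convex null.** Let $\mathcal X$ be a finite set, $\mathcal P_0$ a nonempty closed convex set of distributions on $\mathcal X$, and $\mathcal Q$ any nonempty set of alternatives. Observations are i.i.d. We fix $\delta\in(0,1/4]$ and write $L=\log(1/\delta)$. For $g:\mathcal X\to\mathbb R$, let $Pg$ be the mean of $g$ under $P$ and put
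$$s(g)=\max_{P\in\mathcal P_0}Pg .$$
We call $g$ a *witness* for $Q$ if $Qg>s(g)$.

**Tests that learn.** We consider three kinds of procedures, all possibly randomized.

- A *witness learner* maps $N$ observations to a function $g$. It succeeds if $g$ is a witness for the sampling distribution.
- A *split test* uses $N$ training observations to choose a score $g$ and a threshold $\tau$. It rejects if $\sum_{j\le m}g(X_j)\ge\tau$ on $m$ fresh observations. For every training outcome, the rejection probability must be at most $\delta$ under every $P\in\mathcal P_0$.
- A *betting test* chooses, from the observations before time $t$, a function $e_t\ge0$ with $s(e_t)\le1$. It rejects if the running product of the $e_t(X_t)$ reaches $1/\delta$ by time $N$.

Let $N_{\rm wit}$, $N_{\rm split}$ and $N_{\rm bet}$ be the least total sample sizes with which these procedures succeed, or reject, with probability at least $1-\delta$ under every $Q\in\mathcal Q$.

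A test is *adaptively valid* if it has level $\delta$ whenever the conditional law of each observation given the past lies in $\mathcal P_0$. Betting tests are adaptively valid by Ville's inequality.

**Why the size of the null matters.** A heuristic example, not used in the proofs, shows what to expect. Take data from $N(\theta,I_d)$ with $\|\theta\|=2$, and score a point by its projection on the direction of the training mean. For $1\ll N\ll d$, the mean score is about $4\sqrt{N/d}$. Against the null $\theta=0$, this is detectable once $N$ and $m$ are of order $\sqrt d$, which is optimal. Against the null $\|\theta\|\le1$, the mean score must exceed $1$, so $N$ must be of order $d$. Yet a U-statistic rejects either null with $O(\sqrt d)$ observations.

We measure the size of a set $\mathcal S$ of distributions by its *information radius*
$$\operatorname{rad}(\mathcal S)=\min_\mu\sup_{P\in\mathcal S}\mathrm{KL}(P\|\mu)\le\log|\mathcal X| ,$$
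and we call a minimizer $\mu$ a *center* of $\mathcal S$.

**Notation.** Logarithms are natural, $[d]=\{1,\dots,d\}$, and $P^n$ is a product measure. The letters $c,C$ and the symbols $O,\Theta$ refer to universal constants. A test $\varphi:\mathcal X^n\to[0,1]$ is identified with its rejection probability.

**Related work.** The closest statistical work is that of Gerber, Han and Polyanskiy [10], who prove that classifier tests are minimax optimal, or nearly so, for discrete, smooth and Gaussian classes. Other positive results for specific problems appear in [14, 15, 21]. For general nulls and a known alternative, the best bet is described in [12, 19]. Brandão et al. [5] show that adaptive validity costs nothing in the error exponents when both hypotheses are convex. Inouzhe Valdes [13] bets on kernel witnesses to certify total-variation contamination. To our knowledge, the cost of learning a witness relative to the best unrestricted test has not been determined for general convex nulls.

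The closest reductions come from complexity theory. Yao's hybrid argument [25] turns an $n$-sample test into a one-sample distinguisher with advantage of order $1/n$. Multiplicative weights with KL projections [1, 9, 24] combines such distinguishers against a convex set. At constant error, composing these tools directly uses order $n^3(1+R)$ training and $n^2$ test observations. Kothari and Livni [18] similarly turn an $n$-sample refutation algorithm into an agnostic learner with $O(n^3/\varepsilon^2)$ examples. We keep this two-stage structure, but retain a negative quadratic term in both stages, as in offset analyses of the square loss [20]. This saves a factor of $n$ in each sample size. A related scaling, $n^2\log|\mathcal X|/N$, occurs in finite de Finetti theorems [2].

## 3 Learning a witness from an arbitrary test

We make two assumptions.

**Assumption 3.1.** There are an integer $n\ge L$ and a test $\varphi:\mathcal X^n\to[0,1]$ such that $P^n\varphi\le\delta$ for all $P\in\mathcal P_0$ and $Q^n\varphi\ge1-\delta$ for all $Q\in\mathcal Q$.

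**Assumption 3.2.** $\min\{\operatorname{rad}(\mathcal P_0),\operatorname{rad}(\mathcal Q)\}\le R$.

Let $\mathcal U=[-1/8,1/8]^{\mathcal X}$. For $u,g\in\mathcal U$, define
$$J_{Q,P}(u)=Q(u-u^2)-\log Pe^{u},\qquad \operatorname{mar}_Q(g)=Q(g-g^2/4)-s(g).$$
The first quantity measures separation from one null distribution. The second, the *margin*, measures separation from all of them and is concave in $g$.

Lemma B.1 builds from $\varphi$ a routine $\textsf{Weak}(P)$. Given $P\in\mathcal P_0$ and $64n$ fresh observations, it returns $u\in\mathcal U$ with $J_{Q,P}(u)$ typically at least of order $L/n$. This function may be useless against other members of $\mathcal P_0$. Algorithm 1 therefore calls the routine on a sequence of null distributions and returns an average.

> **Algorithm 1: Learning a witness**
>
> If $\delta>e^{-36}$, replace $\varphi$ by the majority vote of $289$ independent runs, and replace $(n,\delta,L)$ by $(289n,e^{-36},36)$. Set $T=\lceil 2^{11}+2^{17}nR/L\rceil$.
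>
> **Case I: $\operatorname{rad}(\mathcal P_0)\le R$.** Let $\mu$ be a center of $\mathcal P_0$. For $t=1,\dots,T$:
> 1. Let $P_t$ maximize $\sum_{r<t}Pu_r-\mathrm{KL}(P\|\mu)$ over $\mathcal P_0$.
> 2. Let $u_t=\textsf{Weak}(P_t)$.
>
> Return $g=\frac1T\sum_t u_t$.
>
> **Case II: $\operatorname{rad}(\mathcal Q)\le R$.** Let $\nu_1$ be a center of $\mathcal Q$. For $t=1,\dots,T$:
> 1. Let $(w_t,P_t)$ be a saddle point of $\max_{w\in\mathcal U}\min_{P\in\mathcal P_0}\{\nu_t(w-w^2/2)-Pw\}$.
> 2. Let $u_t=\textsf{Weak}(P_t)$.
> 3. Put $z_t=(u_t-u_t^2)-(w_t-w_t^2/4)$ and $\nu_{t+1}\propto\nu_te^{z_t/16}$.
>
> Return $g=\frac1T\sum_t w_t$.

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, Algorithm 1 uses at most $C(n+n^2R/L)$ observations. For every $Q\in\mathcal Q$, its output satisfies*
$$\operatorname{mar}_Q(g)\ge cL/n$$
*with probability at least $1-\delta/2$.*

*Let $e_g=1+(g-s(g))/10$. For some $m\le Cn$, rejecting when $\prod_{j\le m}e_g(X_j)\ge1/\delta$ on fresh observations gives a split test with power at least $1-\delta$ on $\mathcal Q$. Consequently,*
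$$N_{\rm wit},\ N_{\rm split},\ N_{\rm bet}=O(n+n^2R/L).$$

The radius affects only the training set. The test set has the size required by $\varphi$, up to a constant, because the margin controls the variance of $g$ as well as its mean.

Suppose, for instance, that $\mathcal P_0$ describes a possibly misspecified reference model and lies within KL divergence $\rho$ of it. Then splitting costs a constant factor whenever $\rho=O(L/n)$, whatever the alternatives are. With no assumption on the radii, $O(n+n^2\log|\mathcal X|/L)$ observations suffice.

Theorem 3.3 also applies to learning. Let $\mathcal M$ be a closed convex set of distributions and $\mathcal F$ a finite set of reward functions on $\mathcal X$. Put $\operatorname{Opt}(P)=\max_{f\in\mathcal F}Pf$. A randomized decision is an element of the convex hull of $\mathcal F$.

**Corollary 3.4 (From certifying to learning).** *Let $n\ge L$.*

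*(i) Suppose that an $n$-sample test has both errors at most $\delta$ for $\{P\in\mathcal M:\operatorname{Opt}(P)\le v\}$ against $\mathcal Q\subseteq\mathcal M$, and that $\operatorname{rad}(\mathcal Q)\le R$. Then $O(n+n^2R/L)$ observations suffice to find a randomized decision $f$ with $Qf>v$, with probability at least $1-\delta$ for every $Q\in\mathcal Q$.*

*(ii) Suppose that an $n$-sample estimator of $\operatorname{Opt}$ has error less than $\varepsilon$ with probability at least $1-\delta$ throughout $\mathcal M$. Then $O(n+n^2\operatorname{rad}(\mathcal M)/L)$ observations suffice to find a randomized decision $f$ with $Qf>\operatorname{Opt}(Q)-4\varepsilon$, with probability at least $1-2\delta$ for every $Q\in\mathcal M$.*

Estimating the best achievable risk can be much easier than learning [16], and part (ii) limits this saving. In binary classification with a known feature distribution, $\operatorname{rad}(\mathcal M)\le\log2$. The saving is therefore at most quadratic for every hypothesis class, even if the learner must randomize within the class. The reduction of [18] gives a cubic bound in this setting. That reduction, unlike ours, needs only a refutation algorithm and preserves polynomial running time.

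## 4 A convex null that is easy to reject and hard to witness

We now show that the product $n^2R/L$ cannot be reduced.

Let $V=\mathbb F_2^{2k}$, with the symplectic form $\omega((a,b),(a',b'))=a\cdot b'+a'\cdot b$. A *Lagrangian* is a $k$-dimensional subspace on which $\omega$ vanishes. For $p\in(0,1]$ and $d\ge1$, take
$$\mathcal X=\{*\}\cup([d]\times V).$$
Let $\mathcal M$ consist of the distributions that give mass $1-p$ to $*$ and mass $p/d$ to each *cell* $\{i\}\times V$. Write $P_i$ for the conditional law on $V$ in cell $i$, and define its excess mass by
$$\eta(P_i)=\sum_{v\in V}\big(P_i(v)-2^{-k-2}\big)_+ .$$
The hypotheses are
$$\mathcal P_0=\Big\{P\in\mathcal M:\frac1d\sum_{i}\eta(P_i)\le\frac18\Big\},\qquad
\mathcal Q=\{Q\in\mathcal M:\text{ each }Q_i\text{ is uniform on a Lagrangian}\}.\tag{1}$$
The null is closed and convex. It says that the distribution is well spread within the cells.

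Under the null, two points in a common cell often have $\omega=1$. Under the alternative they never do, so a few collisions of cells settle the test. A witness, however, must locate a small set that carries substantial mass. This takes order $k$ observations in a constant fraction of the cells. A similar contrast between testing and learning Lagrangians appears in stabilizer testing [11].

**Theorem 4.1.** *Let $n\ge192L$ and $R\ge6144L/n$. There are $p,d,k$ for which both hypotheses in (1) have radius at most $R$ and some $n$-sample test has level $\delta$ and power one. Moreover, if $N\le2^{-20}n^2R/L$, then:*

*(i) every witness learner with $N$ observations succeeds with probability at most $1/4$ under some $Q\in\mathcal Q$;*

*(ii) every split test with $N$ training observations, and any number of test observations, has power at most $\delta+1/4$ under some $Q\in\mathcal Q$;*

*(iii) every adaptively valid test with $N$ observations has power at most $\delta+1/8$ under some $Q\in\mathcal Q$.*

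**Corollary 4.2 (The price of sample splitting).** *Let $\delta\in(0,1/4]$, $n\ge192L$ and $R\ge0$. Over all problems satisfying Assumptions 3.1 and 3.2, the largest value of each of $N_{\rm wit}$, $N_{\rm split}$ and $N_{\rm bet}$ is*
$$\Theta\big(n+n^2R/L\big).$$

Thus the worst-case multiplicative cost of splitting is $\Theta(1+nR/L)$. It is bounded exactly when the radius is at most of the order of the per-observation evidence $L/n$. It grows without bound in $R$, even when $n$ and $\delta$ are fixed. Appendix A records further consequences of the construction.

## 5 Conclusion

For convex nulls, we determined the worst-case number of observations needed to replace an arbitrary test by a learned witness, a split test, or a betting test. The three costs agree up to constants and depend on the hypotheses only through an information radius.

**Limitations and future work.** The reduction is statistical: it averages over exponentially many subsamples and optimizes over $\mathcal P_0$. Its constants are large, and we proved it for finite sample spaces, although the bound does not otherwise involve their size. The lower bound is a worst-case statement, so particular nulls may be much cheaper. Natural next steps are (i) to characterize the cost for each individual null and (ii) to find conditions under which the reduction runs in polynomial time.

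## A Further consequences

**Dependence on the domain size.** If $R\ge\max\{32,\log n\}$, the parameters chosen in Appendix B.3 give $\log|\mathcal X|\le3R$. So the bound $n^2\log|\mathcal X|/L$ is attained up to a constant.

**Sharpness of Corollary 3.4(i).** In (1), take the rewards $f_B=\mathbf 1_B-|B|\,p\,2^{-k-2}/d$ for $B\subseteq[d]\times V$. Then $\operatorname{Opt}(P)=\frac pd\sum_i\eta(P_i)$, and $\mathcal P_0=\{P\in\mathcal M:\operatorname{Opt}(P)\le p/8\}$. A randomized decision with value above $p/8$ is a witness, so Theorem 4.1(i) applies.

**An infinite gap on a countable space.** Fix $n=\lceil192L\rceil$ and take the instances of Theorem 4.1 with $R=32,33,\dots$ on disjoint spaces. Let the null consist of all mixtures of their nulls, and let the alternative be the union of their alternatives.

Reject if all $n$ observations fall in one component and the test of that component rejects. This test has power one. Under mixture weights $(\alpha_j)$, its Type-I error is at most $\sum_j\alpha_j^n\delta\le\delta$. A witness learner, split test or betting test for the union is also one for each component. By Theorem 4.1, no finite sample size suffices for any of them.

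## B Technical proofs

### B.1 Separating from one null distribution

We use the following case of reverse hypercontractivity [4, 22]. Let $y,y'$ be uniform on $\{\pm1\}^\ell$, with the pairs $(y_i,y_i')$ independent and $\mathbb E y_iy_i'=1/2$. If $A$ and $A'$ have uniform measures $a$ and $a'$, then
$$\Pr(y\in A,\ y'\in A')\ge(aa')^2.\tag{2}$$
We also use $e^x\le1+x+x^2$ for $x\le1$.

**Lemma B.1.** *Let $\delta\le e^{-36}$, $n\ge L$ and $\varphi:\mathcal X^n\to[0,1]$. There is a randomized routine $\textsf{Weak}$ that receives a distribution $P$ and $64n$ observations from an unknown $Q$, and returns $u\in\mathcal U$ with the following property. If $P^n\varphi\le\delta$ and $Q^n\varphi\ge1-\delta$, then*
$$\mathbb E\exp\{-4nJ_{Q,P}(u)\}\le\delta^{1/512}.$$

*Proof.* Put $\ell=32n$. Form $2\ell$ independent labeled examples $(W_i,Y_i)$, where $Y_i$ is a fair sign, $W_i\sim Q$ if $Y_i=1$, and $W_i\sim P$ otherwise. Steps 1 and 2 concern one list $(W,Y)$ of $\ell$ such examples.

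*Step 1: a small set that contains the true labels.* Fix $W\in\mathcal X^\ell$. For $S\subseteq[\ell]$ and $y\in\{\pm1\}^\ell$, let $f(S,y)$ be the value of $\varphi$ on the first $n$ points $W_i$ with $i\in S$ and $y_i=1$. Put $f(S,y)=0$ if there are fewer than $n$ such points. With $S$ a uniformly random subset, define
$$\Psi(y)=\mathbb E_Sf(S,y),\quad A_+=\{\Psi\ge1-\sqrt\delta\},\quad A_-=\{\Psi\le\sqrt\delta\},\quad A=A_+\cap(-A_-).$$

Let $y$ be uniform, and let $y'$ agree with $y$ on $S$ and be freshly uniform outside $S$. This pair is as in (2), each of $y$ and $y'$ is independent of $S$, and $f(S,y)=f(S,y')$. Therefore
$$\Pr(y\in A_+,\,y'\in A_-)\le\mathbb E\big[\mathbf 1_{A_+}(y)(1-f(S,y))\big]+\mathbb E\big[\mathbf 1_{A_-}(y')f(S,y')\big]\le2\sqrt\delta .$$
The measure of $A$ is at most that of $A_+$ and at most that of $A_-$. By (2), it is at most $\epsilon:=(2\sqrt\delta)^{1/4}$, for every $W$.

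Now let $(W,Y)$ be random. The number of $i\in S$ with $Y_i=1$ is binomial with mean $8n$. By the Chernoff bound, it is below $n$ with probability at most $e^{-n}\le\delta$. Given $(S,Y)$, the points with $Y_i=1$ are i.i.d. from $Q$ and the others are i.i.d. from $P$. Hence $\mathbb E[1-\Psi(Y)]\le2\delta$ and $\mathbb E\Psi(-Y)\le\delta$. Markov's inequality gives $\Pr(Y\notin A)\le3\sqrt\delta$.

*Step 2: betting on the labels.* We use the Doob martingale construction of [7, 17]. For fixed $W$, let $M(y)=\epsilon+\mathbf 1_A(y)$, and let $M_t(y_1,\dots,y_t)$ be its average over the remaining signs. Then $M_0\le2\epsilon$, and
$$M_t=M_{t-1}(1+y_tb_t)$$
for some $b_t\in(-1,1)$ that depends only on $W$ and $y_1,\dots,y_{t-1}$.

Put $\gamma(z)=z-z^2/4$. Since $\log(1+z)\le\gamma(z)$ on $(-1,1]$,
$$\sum_{t\le\ell}\gamma(Y_tb_t)\ge\log\frac{M(Y)}{M_0}.\tag{3}$$
The ratio $M_0/M(Y)$ is at most $2\epsilon$ when $Y\in A$, and at most $2$ otherwise. As $L\ge36>16\log9$,
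$$\mathbb E\frac{M_0}{M(Y)}\le2\epsilon+6\sqrt\delta\le9\delta^{1/8}\le\delta^{1/16}.\tag{4}$$

*Step 3: averaging the bets.* The bet $b_t$ does not use $Y_t$. We may therefore regard it as a predictor trained on the other $\ell-1$ examples and evaluated at $W_t$.

For $t\in[\ell]$ and an ordered list $I$ of $\ell-1$ distinct indices from $[2\ell]$, let $b_{t,I}(x)$ be this bet when the examples in $I$ fill the positions other than $t$ and the point $x$ fills position $t$. Let $\bar b$ be the average of $b_{t,I}$ over all $(t,I)$. The routine returns $u=\bar b/8$.

Define the concave functional
$$\Gamma(b)=\mathbb E\big[Y_1b(W_1)-b(W_1)^2/8\big]=\tfrac12(Qb-Pb)-\tfrac1{16}(Qb^2+Pb^2)$$
on fixed functions $b:\mathcal X\to[-1,1]$, and the held-out scores
$$\widehat\Gamma_{t,I}=\frac1{\ell+1}\sum_{j\notin I}\gamma\big(Y_jb_{t,I}(W_j)\big).$$
Let $U$ be the average of $\widehat\Gamma_{t,I}$ over all $(t,I)$.

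Inserting $j$ into $I$ at position $t$ shows that $\ell U$ is the average of the left side of (3) over all ordered lists of $\ell$ distinct examples. Jensen's inequality and (4) give
$$\mathbb Ee^{-\ell U/16}\le\mathbb E\big[(M_0/M(Y))^{1/16}\big]\le\delta^{1/256}.\tag{5}$$

Next we compare $U$ with $\Gamma(\bar b)$, using the convexity argument for cross-validation from [3]. For $|z|\le1$ we have $\gamma(z)^2\le\frac{25}{16}z^2$. Hence
$$e^{\gamma(z)/16}\le1+\tfrac1{16}\big(z-\tfrac14z^2+\tfrac{25}{256}z^2\big)\le1+\tfrac1{16}\big(z-\tfrac18z^2\big).$$
Conditioning on the examples in $I$ and using independence of the others,
$$\mathbb E\exp\big\{(\ell+1)\big(\widehat\Gamma_{t,I}-\Gamma(b_{t,I})\big)/16\big\}\le1 .$$
By Jensen's inequality, the same holds with $\ell$ in place of $\ell+1$. Concavity of $\Gamma$ shows that $U-\Gamma(\bar b)$ is at most the average of $\widehat\Gamma_{t,I}-\Gamma(b_{t,I})$. Convexity of the exponential then gives
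$$\mathbb Ee^{\ell(U-\Gamma(\bar b))/16}\le1.\tag{6}$$

By Cauchy–Schwarz, (5), (6) and $\ell=32n$, we get $\mathbb Ee^{-n\Gamma(\bar b)}\le\delta^{1/512}$. Finally, $\log Pe^u\le P(u+u^2)$ implies
$$\Gamma(\bar b)/4=Q(u-u^2)-P(u+u^2)\le J_{Q,P}(u).\qquad\blacksquare$$

### B.2 Separating from the whole null

**Lemma B.2.** *Fix $Q\in\mathcal Q$ and write $J_t=J_{Q,P_t}(u_t)$. In both cases of Algorithm 1,*
$$\operatorname{mar}_Q(g)\ge\frac1T\sum_{t\le T}J_t-\frac{16R}{T}.$$

*Proof. Case I.* We use Csiszár's Pythagorean inequality [8]: if $P^*$ minimizes $\mathrm{KL}(\cdot\|\nu)$ over a convex set, with finite value, then every $P$ in the set satisfies
$$\mathrm{KL}(P\|\nu)\ge\mathrm{KL}(P\|P^*)+\mathrm{KL}(P^*\|\nu).$$

Put $F_t(P)=\sum_{r\le t}Pu_r-\mathrm{KL}(P\|\mu)$ and $\Phi_t=\max_{\mathcal P_0}F_t$. Up to an additive constant, $F_{t-1}(P)$ equals $-\mathrm{KL}(P\|\nu)$ for $\nu\propto\mu\exp(\sum_{r<t}u_r)$. Thus, for $P\in\mathcal P_0$,
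$$F_t(P)\le\Phi_{t-1}-\mathrm{KL}(P\|P_t)+Pu_t\le\Phi_{t-1}+\log P_te^{u_t},$$
where the second step is the Gibbs variational inequality. Since $\Phi_0\le0$ and $\mathrm{KL}(P\|\mu)\le R$ on $\mathcal P_0$,
$$Ts(g)\le R+\sum_t\log P_te^{u_t}.$$
Also, $Q(g-g^2/4)\ge\frac1T\sum_tQ(u_t-u_t^2)$ by Jensen's inequality. Subtracting proves the claim.

*Case II.* The saddle points exist because the objective is continuous, concave in $w$ and linear in $P$, on compact convex sets. The saddle property gives $P_tw_t=s(w_t)$ and
$$\nu_t(u_t-u_t^2/2)-\nu_t(w_t-w_t^2/2)\le P_tu_t-s(w_t).\tag{7}$$
Since $u_t,w_t\in\mathcal U$, we have $z_t^2\le4(u_t^2+w_t^2)$ pointwise, so
$$z_t+z_t^2/16\le(u_t-u_t^2/2)-(w_t-w_t^2/2).$$
Together with (7) and $P_tu_t\le\log P_te^{u_t}$, this yields
$$16\log\nu_te^{z_t/16}\le\nu_t(z_t+z_t^2/16)\le\log P_te^{u_t}-s(w_t).$$
The update rule gives
$$0\le\mathrm{KL}(Q\|\nu_{T+1})=\mathrm{KL}(Q\|\nu_1)-\sum_t\big(Qz_t/16-\log\nu_te^{z_t/16}\big).$$
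Hence $\sum_tQz_t\le16R+\sum_t\big(\log P_te^{u_t}-s(w_t)\big)$. Substituting the definition of $z_t$, we obtain
$$\sum_t\operatorname{mar}_Q(w_t)\ge\sum_tJ_t-16R .$$
Concavity of the margin finishes the proof. $\blacksquare$

**Proof of Theorem 3.3.** By Hoeffding's inequality, the majority vote in Algorithm 1 has both errors at most $e^{-289/8}\le e^{-36}$. This replacement changes $n$ and $L$ by bounded factors. It also decreases $\delta$, so a power bound at the new threshold implies one at the original threshold. We may therefore assume $\delta\le e^{-36}$.

The algorithm uses $64nT=O(n+n^2R/L)$ observations. Each $P_t$ belongs to $\mathcal P_0$ and is determined by earlier rounds. Applying Lemma B.1 conditionally in each round gives
$$\mathbb E\exp\Big(-4n\sum_tJ_t\Big)\le e^{-TL/512}.$$
By Markov's inequality,
$$\Pr\Big(\frac1T\sum_tJ_t\le2^{-12}\frac Ln\Big)\le e^{-TL/1024}\le\delta^2 .$$
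Moreover $16R/T\le2^{-13}L/n$. By Lemma B.2, $\operatorname{mar}_Q(g)\ge a:=2^{-13}L/n$ with probability at least $1-\delta^2$.

For every training outcome, $e_g>0$ and $s(e_g)=1$. Markov's inequality shows that the stated test is a split test, with score $\log e_g$ and threshold $L$.

To bound its power, condition on $\operatorname{mar}_Q(g)\ge a$ and put $\Delta=Qg-s(g)$. Then $a\le\Delta\le1/4$ and $Qg^2\le4\Delta$, so
$$Q(g-s(g))^2=\operatorname{Var}_Q(g)+\Delta^2\le\tfrac{17}4\Delta .$$
For $|x|\le1/40$ we have $(1+x)^{-1}\le1-x+\frac{40}{39}x^2$. Hence
$$Q(1/e_g)\le1-\frac\Delta{10}+\frac{40}{39}\cdot\frac{17\Delta}{400}\le1-\frac a{20}.$$
With $m=2^{19}n$, Markov's inequality gives
$$Q^m\Big(\prod_je_g(X_j)<1/\delta\Big)\le\delta^{-1}e^{-ma/20}\le\delta^2 .$$
The total Type-II error is at most $2\delta^2\le\delta$. The betting test that uses $e_t=1$ during training and $e_t=e_g$ afterwards has at least the same power. $\blacksquare$

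**Proof of Corollary 3.4.** (i) Let $\mathcal P_0=\{P\in\mathcal M:\operatorname{Opt}(P)\le v\}$, which is closed and convex. If it is empty, put $\mathcal H=\mathcal M$. Otherwise run Algorithm 1 and put
$$\mathcal H=\{P\in\mathcal M:Pg\ge s(g)+cL/n\}.$$
In either case $\mathcal H$ is compact, convex and disjoint from $\mathcal P_0$, and it contains $Q$ with probability at least $1-\delta$. If $\mathcal H$ is nonempty, the minimax theorem provides $f$ in the convex hull of $\mathcal F$ with
$$\min_{P\in\mathcal H}Pf=\min_{P\in\mathcal H}\operatorname{Opt}(P)>v .$$
Return this $f$, or any decision if $\mathcal H$ is empty.

(ii) Compute an estimate $\hat v$ from $n$ observations and put $v=\hat v-3\varepsilon$. With probability at least $1-\delta$,
$$v+2\varepsilon<\operatorname{Opt}(Q)<v+4\varepsilon .$$
The test that rejects when a fresh estimate is at least $v+\varepsilon$ satisfies the hypothesis of (i), with $\mathcal Q=\{P\in\mathcal M:\operatorname{Opt}(P)\ge v+2\varepsilon\}$ and $R=\operatorname{rad}(\mathcal M)$. Apply (i) to fresh observations. $\blacksquare$

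### B.3 Lower bounds

**Lemma B.3.** *Suppose that $np\ge192L$ and $d=\lfloor n^2p^2/(192L)\rfloor$. Call two observations conflicting if they have the form $(i,v),(i,v')$ with $\omega(v,v')=1$. For the hypotheses (1), the test that rejects when $n$ observations contain no conflicting pair has level $\delta$ and power one.*

*Proof.* The power is one because $\omega$ vanishes on every Lagrangian.

Fix $P\in\mathcal P_0$. The matrix $H=((-1)^{\omega(v,v')})_{v,v'}$ satisfies $HH^\top=2^{2k}I$, so its operator norm is $2^k$. We use this as in Lindsey's lemma (see [6]). The vector $a_i=\min\{P_i,2^{-k-2}\}$ has total mass $1-\eta(P_i)$, and therefore
$$P_i^\top HP_i\le a_i^\top Ha_i+1-(1-\eta(P_i))^2\le2^k\|a_i\|_2^2+2\eta(P_i)\le\tfrac14+2\eta(P_i).$$
Two independent points of cell $i$ conflict with probability $q_i=(1-P_i^\top HP_i)/2$. It follows that $\sum_iq_i\ge d/4$.

Suppose first that the sample size is Poisson with mean $n/2$. The cells are then independent, and each receives a Poisson number of points with mean $\lambda=np/(2d)$. Since $d\ge\lfloor np\rfloor\ge np/2$, we have $\lambda\le1$. Cell $i$ contains a conflict with probability at least $e^{-\lambda}\lambda^2q_i/2\ge\lambda^2q_i/6$. The probability of no conflict is thus at most
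$$\exp(-d\lambda^2/24)=\exp\big(-n^2p^2/(96d)\big)\le\delta^2 .$$
The probability of no conflict is nonincreasing in the sample size, and the Poisson sample size is at most $n$ with probability at least $1/2$. With exactly $n$ observations, the probability of no conflict is therefore at most $2\delta^2\le\delta$. $\blacksquare$

**Lemma B.4.** *Let $k\ge16$, and draw $Q\in\mathcal Q$ by choosing its Lagrangians $\Lambda_1,\dots,\Lambda_d$ independently and uniformly. Let $\bar Q$ be the posterior mean of $Q$ given a sample. If cell $i$ contains at most $k/2$ observations, then*
$$\eta(\bar Q_i)\le\tfrac1{256},\qquad\bar Q_i(B)\le\tfrac5{256}\quad\text{for every }B\subseteq V\text{ with }|B|=2^{k+2}.$$

*Proof.* Let $S$ be the span of the observations in cell $i$, and let $r=\dim S\le k/2$. All Lagrangians have the same size, so the posterior of $\Lambda_i$ is uniform on those that contain $S$. These lie in the symplectic complement $S^\perp$ and correspond bijectively to the Lagrangians of $S^\perp/S$, a symplectic space of dimension $2(k-r)$.

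The symplectic group acts transitively on nonzero vectors. Hence every $v\in S^\perp\setminus S$ belongs to $\Lambda_i$ with the same posterior probability,
$$\frac{2^{k-r}-1}{2^{2(k-r)}-1}\le2^{r-k}\le\frac1{256}.$$
So $\bar Q_i(v)\le2^{-k}/256$ for all $v\notin S$, while $\bar Q_i(S)=2^{r-k}\le1/256$. Both claims follow. $\blacksquare$

**Proof of Theorem 4.1.** If $R\ge32$, take $p=1$ and $k=\lfloor R/2\rfloor$. Otherwise take $p=R/32$ and $k=16$. In both cases
$$k\ge16,\qquad R/4\le pk\le R/2,\qquad np\ge192L .$$
Take $d$ as in Lemma B.3, which supplies the required test.

Let $\mu\in\mathcal M$ be uniform within each cell. Then $\mu\in\mathcal P_0$, and $\mathrm{KL}(P\|\mu)\le2pk\log2\le R$ for every $P\in\mathcal M$. So both radii are at most $R$. Since $d\ge n^2p^2/(384L)$, the assumption on $N$ implies
$$Np\le dk/512.\tag{8}$$

Draw $Q$ from the prior of Lemma B.4. It suffices to prove each bound on average over this prior. Let $N'$ be the number of the first $N$ observations that differ from $*$, so that $\mathbb EN'=Np$. Call a cell *exposed* if it contains more than $k/2$ observations. At most $2N'/k$ cells are exposed.

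*Parts (i) and (ii).* Let $g$ be the function chosen from the training data. Let $B_i\subseteq V$ consist of $2^{k+2}$ points with the largest values of $g(i,\cdot)$, with ties broken by a fixed order. Given the training data, these sets are independent of $Q$. By Lemma B.4 and (8),
$$\mathbb E\Big[\frac1d\sum_iQ_i(B_i)\Big]\le\frac{2Np}{dk}+\frac5{256}\le\frac6{256}.$$
By Markov's inequality, the event $\mathcal E=\{\frac1d\sum_iQ_i(B_i)\le\frac18\}$ has probability at least $13/16$.

Define $P\in\mathcal M$ by moving the mass of $Q_i$ outside $B_i$ uniformly onto $B_i$:
$$P_i=Q_i\mathbf 1_{B_i}+\big(1-Q_i(B_i)\big)\operatorname{Unif}(B_i).$$
The second term is at most $2^{-k-2}$ at each point, so $\eta(P_i)\le Q_i(B_i)$. Thus $P\in\mathcal P_0$ on $\mathcal E$.

The move never decreases $g$, so the law of $g$ under $P$ stochastically dominates its law under $Q$. On $\mathcal E$ we therefore have $Qg\le Pg\le s(g)$, which proves (i). On $\mathcal E$ we also have, for a split test with any $m$,
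$$Q^m\Big(\sum_jg(X_j)\ge\tau\Big)\le P^m\Big(\sum_jg(X_j)\ge\tau\Big)\le\delta ,$$
which proves (ii).

*Part (iii).* Under the prior mixture, the conditional law of each observation given the past is the current posterior mean $\bar Q\in\mathcal M$. As long as at most $dk/64$ past observations differ from $*$, at most $d/32$ cells are exposed. Lemma B.4 then gives
$$\frac1d\sum_i\eta(\bar Q_i)\le\frac1{32}+\frac1{256}<\frac18 ,$$
so $\bar Q\in\mathcal P_0$.

Consider the process that samples from $\bar Q$ while this count is at most $dk/64$, and from $\mu$ afterwards. All its conditional laws lie in $\mathcal P_0$, so an adaptively valid test rejects it with probability at most $\delta$. It can be coupled with the mixture so that the two agree for $N$ steps unless $N'>dk/64$. By (8) and Markov's inequality, that event has probability at most $1/8$. The average power is therefore at most $\delta+1/8$. $\blacksquare$

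**Proof of Corollary 4.2.** The upper bounds are Theorem 3.3. If $R\ge6144L/n$, Theorem 4.1 gives lower bounds of order $n^2R/L\ge n$, because its three success probabilities are at most $1/2<1-\delta$. For smaller $R$ we have $n^2R/L=O(n)$, so it remains to prove a lower bound of order $n$ for a null of radius zero.

Let $\mathcal X=\{\pm1\}$, let $\mathcal P_0$ contain only the uniform law $P$, and let $\mathcal Q$ contain the two laws $Q_\pm$ with means $\pm\theta$, where $\theta^2=16L/n\le1/12$. By Hoeffding's inequality, rejecting when the sample mean has absolute value at least $\theta/2$ has both errors at most $2e^{-n\theta^2/8}\le\delta$.

A successful split or betting test distinguishes $Q_+$ from $P$ with both errors at most $\delta$. A successful witness learner does the same for $Q_+$ and $Q_-$, through the sign of $g(1)-g(-1)$. Both $\mathrm{KL}(Q_+\|P)$ and $\mathrm{KL}(Q_+\|Q_-)$ are at most $3\theta^2$. If the procedure uses $N$ observations in total, the data processing inequality gives
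$$3N\theta^2\ge(1-2\delta)\log\frac{1-\delta}\delta\ge\frac L3 .$$
Hence $N\ge n/144$. $\blacksquare$
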